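\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\fALCP}{\ensuremath{f\!\mathcal{ALC}_\Phi}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\sz}{\mathit{sz}}
\newcommand{\err}{\mathit{err}}
\newcommand{\Inc}{\mathsf{inc}}
\newcommand{\Dec}{\mathsf{dec}}
\newcommand{\Zero}{\mathsf{zero}}
\newcommand{\Put}{\mathsf{put}}
\newcommand{\Next}{\mathsf{next}}
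\newcommand{\Rot}{\mathsf{rot}}
\newcommand{\Out}{\mathsf{out}}

\begin{document}
\sloppy

\title{Minimizing Fuzzy Interpretations While Preserving Role Assertions:\\
From Near-Linear Time to Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fuzzy description logics with the Baaz projection operator, the quotient of a finite interpretation by crisp bisimilarity preserves TBox axioms and concept assertions. Without nominals, it need not preserve role assertions. We ask how hard it is to find a smallest interpretation that validates the same axioms and the same assertions of all kinds. We answer this for every combination of composition, union, reflexive-transitive closure, test, inverse, the universal role and nominals, over any fixed signature with at least ten role names and four individual names. With nominals, or with neither composition nor closure, near-linear time suffices. Without nominals, closure without composition makes the problem NP-complete under the G\"odel, {\L}ukasiewicz and product semantics (for the last one, degrees are given by rational logarithms). Without nominals and with composition, it is PSPACE-complete under the first two semantics and $\Pi^0_1$-complete under the third. In this last case, no algorithm can even distinguish the interpretations that are already minimal from those that can be reduced to nine individuals. The reason is that no algorithm distinguishes minimal max-product automata from those equivalent to one fixed five-state automaton.

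\medskip
\noindent{\em Keywords:} fuzzy description logic, minimization, role assertion, fuzzy automaton, undecidability.
\end{abstract}

%=====================================================================
\section{Introduction}

A knowledge base in a fuzzy description logic (FDL) can describe an interpretation in several ways. A TBox axiom constrains all individuals, a concept assertion constrains one named individual, and a role assertion $R(a,b)\geq p$ or an equality $a\doteq b$ constrains a pair of named individuals. Statements of the first two kinds depend only on bisimilarity classes. Statements about pairs do not. Two members of a social network may behave in exactly the same way, although only one of them is connected to a given third member.

Hence, merging bisimilar individuals may turn a model of a knowledge base into a non-model. We study the smallest interpretation that can replace a given finite one in {\em every} knowledge base. Can it be computed, and at what cost? Which role constructors determine the cost, and does the t-norm matter? When the optimum is out of reach, can one at least get close to it?

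\subsection{Related Work}

Minimization by bisimilarity was studied for crisp description logics by Divroodi and Nguyen~\cite{DN15}, and for FDLs under the G\"odel semantics by Nguyen et al.~\cite{FSS20}. The work closest to ours is Nguyen's article~\cite{N23}. It considers the logics \fALCP, where $\Phi$ is a set of features containing the Baaz projection operator, over any linear and complete algebra of fuzzy truth values. It computes the quotient by crisp bisimilarity in near-linear time and gives conditions under which this quotient is minimal for TBox axioms or for concept assertions. Later works remove the Baaz operator. They preserve concept assertions under the G\"odel semantics~\cite{N25}, or global and local assertions of fuzzy modal logics over residuated lattices~\cite{N26}.

Role assertions bring in automata. Minimizing nondeterministic finite automata (NFAs) is PSPACE-complete~\cite{MS72,JR93}, and so is minimizing representations of sets of paths in graph databases~\cite{PMR}. Gramlich and Schnitger~\cite{GS07} showed that the minimal size of an $n$-state NFA cannot be approximated within a factor $o(n)$ in polynomial time, unless P${}={}$PSPACE. Li and Qiu~\cite{LQ} proved that minimizing max-min fuzzy automata is decidable and PSPACE-hard. For tropical automata, equivalence is undecidable~\cite{Krob,ABK}, comparison is undecidable with a bounded number of states~\cite{DGM}, and Almagor, Arbel and Sheinvald~\cite{AAS} recently showed that minimizing the width (the number of simultaneously reachable states) is undecidable.

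\subsection{Motivation}

In~\cite{N23}, preservation of an ABox is proved when nominals are available or the ABox contains only concept assertions. The remaining case is not a marginal one, since ABoxes usually contain role assertions. Treating the names as nominals restores preservation, but may give an interpretation arbitrarily larger than necessary (Example~\ref{ex:cycle}). We know of no work that determines the optimum in this case. Moreover, the quotient depends neither on the t-norm nor on the presence of composition and closure. As we shall see, it is precisely these parameters that matter once role assertions are to be preserved.

\subsection{Our Contributions}

Let $\mu_\Phi(\mI)$ be the least domain size of a fuzzy interpretation that validates the same TBox axioms and assertions of \fALCP\ as $\mI$. Let $\Min(\Phi)$ be the problem of deciding whether $\mu_\Phi(\mI)\leq k$ for given $\mI$ and $k$. Table~\ref{tab:main} gives its complexity for all $128$ feature sets of~\cite{N23}. Here $O$, $\circ$ and $*$ stand for nominals, composition and reflexive-transitive closure. The case $O\in\Phi$ is due to~\cite{N23}. The algorithm, the NP-hardness and the PSPACE-hardness hold over every algebra of fuzzy truth values.

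\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & G\"odel, {\L}ukasiewicz & product\\ \hline
$O\in\Phi$, or $\circ,*\notin\Phi$ & \multicolumn{2}{c|}{time $O((m\log l+n)\log n)$}\\ \hline
$O,\circ\notin\Phi$ and $*\in\Phi$ & NP-complete & NP-complete\\ \hline
$O\notin\Phi$ and $\circ\in\Phi$ & PSPACE-complete & $\Pi^0_1$-complete\\ \hline
\end{tabular}
\caption{The complexity of $\Min(\Phi)$ for a fixed signature with at least ten role names and four individual names. Under the product semantics, nonzero input degrees are given by rational logarithms. The parameters $n$, $m$, $l$ are defined in Section~\ref{sec:fdl}.\label{tab:main}}
\end{table}

In the last row we prove more than hardness.
\begin{enumerate}
\item Over every algebra, it is PSPACE-hard to distinguish $\mu_\Phi(\mI)\leq 5$ from $\mu_\Phi(\mI)=|\Delta^\mI|$.
\item If some truth value has strictly decreasing powers, as under the product semantics, then no algorithm distinguishes $\mu_\Phi(\mI)\leq 9$ from $\mu_\Phi(\mI)=|\Delta^\mI|$.
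\end{enumerate}
Both statements come from one construction of automata over ten letters (Theorem~\ref{thm:aut}). For such alphabets, it sharpens the bound of~\cite{GS07} on states to the largest possible gap, $1$ versus $n$. It also shows that state minimization of max-product and max-plus automata is undecidable, with the gap $5$ versus $n$.

\subsection{The Structure of This Work}

Section~\ref{sec:prel} contains preliminaries. Section~\ref{sec:logic} characterizes the interpretations that can replace a given one. Sections~\ref{sec:alg}--\ref{sec:comp} give the algorithm and the lower bounds, one row of the table at a time. Section~\ref{sec:upper} gives the matching upper bounds, and Section~\ref{sec:conc} concludes.

%=====================================================================
\section{Preliminaries}\label{sec:prel}

The setting is that of~\cite{N23,NN23}.

\subsection{Algebras of Fuzzy Truth Values}

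An {\em algebra of fuzzy truth values} consists of a complete chain $L$ with bounds $0<1$ and the following operations: a commutative, associative and monotone operation $\otimes$ with unit $1$; an operation $\Rightarrow$, antitone in the first argument and monotone in the second, with $(x\Rightarrow y)=1$ iff $x\leq y$; an arbitrary binary operation $\oplus$ and an arbitrary unary operation $\ominus$; and the Baaz projection $\triangle$, which maps $1$ to $1$ and all other values to $0$.

We often use that $x\otimes y\leq\min\{x,y\}$ and that $\otimes$ distributes over finite maxima. Under the {\em G\"odel}, {\em {\L}ukasiewicz} and {\em product semantics}, $L=[0,1]$ and $x\otimes y$ is $\min\{x,y\}$, $\max\{0,x+y-1\}$ and $xy$, respectively. Unless stated otherwise, the algebra is arbitrary.

\subsection{Fuzzy Description Logics}\label{sec:fdl}

We fix a finite signature of concept names $A$, role names $r$ and individual names $a,b$. Let $\{\triangle\}\subseteq\Phi\subseteq\{\triangle,\circ,\sqcup_r,*,?,I,U,O\}$. Concepts and roles of \fALCP\ are given by
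\begin{align*}
C&::=p\mid A\mid\triangle C\mid\lnot C\mid C\sqcap C\mid C\sqcup C\mid C\to C\mid\exists R.C\mid\forall R.C\mid\{a\},\\
R&::=r\mid R\circ R\mid R\sqcup R\mid R^*\mid C?\mid R^-\mid U,
\end{align*}
where $p\in L$. The six role constructors require $\circ$, $\sqcup_r$, $*$, $?$, $I$ and $U$, respectively, to be in $\Phi$, and $\{a\}$ requires $O\in\Phi$. The {\em basic roles} are the role names and, if $I\in\Phi$, their inverses.

A {\em fuzzy interpretation} $\mI$ has a non-empty domain $\Delta^\mI$, elements $a^\mI$ (the {\em named} elements), and functions $A^\mI:\Delta^\mI\to L$ and $r^\mI:(\Delta^\mI)^2\to L$. All interpretations in this work are finite. An interpretation is {\em crisp} if it uses only the degrees $0$ and $1$. For an input $\mI$, let $n=|\Delta^\mI|$, let $m$ be the number of nonzero instances of role names, and let $l$ be the number of distinct degrees of role instances.

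For a word $w=R_1\cdots R_k$ of roles, a {\em $w$-path} is a sequence $x_0,\ldots,x_k$ of elements. Its {\em value} is $R_1^\mI(x_0,x_1)\otimes\cdots\otimes R_k^\mI(x_{k-1},x_k)$. By $w^\mI(x,y)$ we denote the largest value of a $w$-path from $x$ to $y$, with $\varepsilon^\mI$ being the crisp identity. Then $(R\circ S)^\mI=(RS)^\mI$ and $(R^*)^\mI=\sup_{k\geq0}(R^k)^\mI$. Deleting a cycle does not decrease the value of a path, so exponents $k<|\Delta^\mI|$ suffice. Role union is the maximum, $R^-$ is the converse, $U^\mI$ is constantly $1$, and $(C?)^\mI(x,y)$ is $C^\mI(x)$ if $x=y$ and $0$ otherwise.

The connectives $\triangle,\lnot,\sqcap,\sqcup,\to$ are interpreted pointwise by $\triangle,\ominus,\otimes,\oplus,\Rightarrow$. The concept $p$ is constant, $\{a\}$ is the crisp singleton of $a^\mI$, and
\[
(\exists R.C)^\mI(x)=\max_y\,(R^\mI(x,y)\otimes C^\mI(y)),\qquad
(\forall R.C)^\mI(x)=\min_y\,(R^\mI(x,y)\Rightarrow C^\mI(y)).
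\]

A {\em TBox axiom} $(C\sqsubseteq D)\rhd p$, with ${\rhd}\in\{\geq,>\}$, is validated by $\mI$ if $(C\to D)^\mI(x)\rhd p$ for all $x$. An {\em assertion} is a concept assertion $C(a)\bowtie p$, a role assertion $R(a,b)\bowtie p$, or one of $a\doteq b$ and $a\not\doteq b$, where ${\bowtie}\in\{\geq,>,\leq,<\}$. Assertions have the obvious meaning.

\subsection{Crisp Bisimulations}

A relation $Z\subseteq\Delta^\mI\times\Delta^\mJ$ is a {\em $\Phi$-bisimulation} if the following hold whenever $Z(x,x')$:
\begin{itemize}
\item $A^\mI(x)=A^\mJ(x')$ for all concept names $A$;
\item for each basic role $R$ and each $y$ with $R^\mI(x,y)>0$, there is $y'$ with $Z(y,y')$ and $R^\mJ(x',y')\geq R^\mI(x,y)$, and symmetrically with $\mI$ and $\mJ$ exchanged;
\item if $O\in\Phi$, then $x=a^\mI$ iff $x'=a^\mJ$, for all $a$;
\item if $U\in\Phi$, then every element of either domain is related by $Z$ to some element of the other.
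\end{itemize}
We write $x\equiv_\Phi x'$ if all concepts of \fALCP\ have the same value at $x$ and at $x'$.

\begin{theorem}[{\cite{NN23}; see \cite[Theorem~2.6]{N23}}]\label{thm:HM}
For elements $x$ and $x'$ of finite fuzzy interpretations, $x\equiv_\Phi x'$ iff some $\Phi$-bisimulation relates $x$ to $x'$.
\end{theorem}

Let $\bbP$ be the partition of $\Delta^\mI$ into $\equiv_\Phi$-classes, called {\em blocks}, and let $[x]$ be the block of $x$. For a block $X$, let $C(X)$ be the common value of $C$ on $X$. For a basic role $R$ and blocks $X,Y$, the value $R(X,Y)=\max_{y\in Y}R^\mI(x,y)$ is the same for all $x\in X$. It is therefore the maximum of $R^\mI$ on $X\times Y$, and so
\begin{equation}\label{eq:sym}
r^-(Y,X)=r(X,Y)\quad\text{if }I\in\Phi.
\end{equation}
The {\em quotient} of $\mI$ has the domain $\bbP$, the named elements $[a^\mI]$, and the degrees $A(X)$ and $r(X,Y)$.

\begin{theorem}[{\cite[Corollary~3.5 and Theorem~4.4]{N23}}]\label{thm:quot}
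The quotient can be computed in time $O((m\log l+n)\log n)$. If $O\in\Phi$, then it validates the same TBox axioms and assertions as $\mI$.
\end{theorem}

%=====================================================================
\section{Preserving All Axioms and Assertions: Logical Properties}\label{sec:logic}

\begin{definition}
We write $\mI\approx_\Phi\mJ$ if $\mI$ and $\mJ$ validate the same TBox axioms and the same assertions of \fALCP. We put $\mu_\Phi(\mI)=\min\{|\Delta^\mJ| : \mJ\approx_\Phi\mI\}$.
\end{definition}

\begin{example}\label{ex:cycle}
Let $\mI$ be a crisp directed $r$-cycle of length $n\geq2$, with one individual name $a$ and no concept names. Without nominals its quotient is a single loop, which violates $r(a,a)\leq0$. With nominals the quotient has $n$ elements. For $\Phi=\{\triangle,*\}$, Lemma~\ref{lem:char} below shows that the cycle of length $2$ can replace $\mI$, so $\mu_\Phi(\mI)=2$. For $\Phi=\{\triangle,\circ\}$, the assertions about $r\circ\cdots\circ r$ force a shortest cycle of value $1$ through $a$ to have length $n$, so $\mu_\Phi(\mI)=n$.
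\end{example}

\begin{definition}
A {\em typing} of $\mJ$ (w.r.t.\ $\mI$ and $\Phi$) is a surjection $\pi:\Delta^\mJ\to\bbP$ such that, for all $a$, $A$, $x\in\Delta^\mJ$, $Y\in\bbP$ and all basic roles $R$,
\begin{gather}
\pi(a^\mJ)=[a^\mI]\quad\text{and}\quad A^\mJ(x)=A(\pi(x)),\label{eq:T1}\\
\max\{R^\mJ(x,y)\mid\pi(y)=Y\}=R(\pi(x),Y).\label{eq:T2}
\end{gather}
\end{definition}

\begin{lemma}\label{lem:typing}
If $\mI$ and $\mJ$ validate the same TBox axioms and concept assertions, then $\mJ$ has a typing. If $O\notin\Phi$, then the converse holds, and every typing $\pi$ satisfies $C^\mJ(x)=C(\pi(x))$ for all $C$ and $x$.
\end{lemma}

\begin{proof}
We use characteristic concepts, as in the proof of~\cite[Theorem~3.6]{N23}. Let $z$ be an element of $\mI$ or $\mJ$. For each element $z'\not\equiv_\Phi z$ of either interpretation, choose a concept $C$ whose value $p$ at $z$ differs from its value at $z'$. Let $D_z$ be the conjunction of the resulting concepts $\triangle(C\to p)\sqcap\triangle(p\to C)$, the empty conjunction being $1$. In both interpretations, $D_z$ is $1$ at the elements equivalent to $z$ and $0$ elsewhere.

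The axiom $(D_z\sqsubseteq0)\geq1$ says that no element is equivalent to $z$. Under the hypothesis, $\mI$ and $\mJ$ thus realize the same $\equiv_\Phi$-classes. Let $\pi(x)$ be the block of the elements equivalent to $x$. This is a surjection. The concept assertions give $a^\mJ\equiv_\Phi a^\mI$, so \eqref{eq:T1} holds. Evaluating $\exists R.D_z$ for $z\in Y$ gives~\eqref{eq:T2}.

Conversely, let $O\notin\Phi$ and let $\pi$ be a typing. By \eqref{eq:T1} and~\eqref{eq:T2}, $\{\tuple{x',x}\mid x'\in\pi(x)\}$ is a $\Phi$-bisimulation. It covers both domains and relates $a^\mI$ to $a^\mJ$. Theorem~\ref{thm:HM} gives the remaining claims.
\end{proof}

To handle the other assertions, we define a set of {\em probes}.
\begin{itemize}
\item If $\circ,*\notin\Phi$, the probes are $\varepsilon$ and the role names.
\item If $\circ\notin\Phi$ and $*\in\Phi$, we add the probes $S^*$, where $S$ is a non-empty set of basic roles, read as their union. If $\sqcup_r\notin\Phi$, then $S$ must be a singleton.
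\item If $\circ\in\Phi$, the probes are all words over the alphabet $\Sigma_\Phi$. It consists of the basic roles, of $U$ if $U\in\Phi$, and of a letter $X?$ for each $X\in\bbP$ if $?\in\Phi$. This letter denotes the crisp identity on $X$ in $\mI$, and on $\pi^{-1}(X)$ in $\mJ$.
\end{itemize}

\begin{lemma}\label{lem:char}
Let $O\notin\Phi$. Then $\mJ\approx_\Phi\mI$ iff $\mJ$ has a typing such that
\begin{equation}\label{eq:T3}
w^\mJ(a^\mJ,b^\mJ)=w^\mI(a^\mI,b^\mI)\quad\text{for all probes $w$ and all individual names $a,b$.}
\end{equation}
\end{lemma}

\begin{proof}
For $w=\varepsilon$, Condition~\eqref{eq:T3} says that the same equalities hold. Every other probe is expressed by a role, with $D_z?$ for $X?$, where $z\in X$. By Lemma~\ref{lem:typing}, the conditions are therefore necessary. For sufficiency it remains to treat role assertions.

Suppose $\circ\notin\Phi$. By induction, every role is equivalent to a finite union of {\em terms}, each of which is a basic role, a test, $U$ or a probe $S^*$; if $\sqcup_r\notin\Phi$, one term suffices. Indeed, the inverse of a term is equivalent to a term. The closure of a union of terms is $U$ if one of the terms is $U$. Otherwise it is $S^*$, where $S$ collects the basic roles occurring outside tests, because tests lie below the identity. (If $S=\emptyset$, it is the test $1?$.) By \eqref{eq:T3} and Lemma~\ref{lem:typing}, each term has the same value at named pairs in $\mI$ and $\mJ$.

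Suppose $\circ\in\Phi$. We claim that every role equals a finite maximum $\max_i(p_i\otimes w_i)$, with the same $p_i\in L$ and the same probes $w_i$ in both interpretations. A test $C?$ equals $\max_X(C(X)\otimes X?)$ by Lemma~\ref{lem:typing}. The form is preserved by union, by inverse (as $\otimes$ is commutative) and by composition (by distributivity). Finally, $R^*$ is the maximum of the $R^k$ with $k<\max\{|\Delta^\mI|,|\Delta^\mJ|\}$. The claim and~\eqref{eq:T3} complete the proof.
\end{proof}

%=====================================================================
\section{An Efficient Algorithm for the Tractable Cases}\label{sec:alg}

Let $N$ be the set of named elements of $\mI$. A block $Y$ is {\em deficient} if $Y\cap N=\emptyset$, or if
\[\max\{R^\mI(x,y)\mid y\in Y\cap N\}<R([x],Y)\]
for some $x\in N$ and some basic role $R$. For $\circ,*,O\notin\Phi$, the algorithm is as follows.
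\begin{enumerate}
\item Compute the quotient of $\mI$ and the deficient blocks.
\item Let $\Delta^\mJ$ consist of $N$ and a new element $z_Y$ for each deficient block $Y$. Put $\pi(x)=[x]$ for $x\in N$, $\pi(z_Y)=Y$, $a^\mJ=a^\mI$ and $A^\mJ(x)=A(\pi(x))$.
\item Put $r^\mJ(x,y)=r^\mI(x,y)$ if $x,y\in N$, and $r^\mJ(x,y)=r(\pi(x),\pi(y))$ otherwise. Return $\mJ$.
\end{enumerate}

\begin{theorem}\label{thm:easy}
If $O\in\Phi$ or $\circ,*\notin\Phi$, then a smallest $\mJ\approx_\Phi\mI$ can be computed in time $O((m\log l+n)\log n)$. If $\circ,*,O\notin\Phi$, then $\mu_\Phi(\mI)$ is $|N|$ plus the number of deficient blocks.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:typing}, $\mu_\Phi(\mI)\geq|\bbP|$. So the case $O\in\Phi$ follows from Theorem~\ref{thm:quot}. Suppose $\circ,*,O\notin\Phi$.

By~\eqref{eq:T3}, any interpretation equivalent to $\mI$ contains a copy of $N$ with the same role degrees. By \eqref{eq:T2} and surjectivity, its typing maps some unnamed element to each deficient block. This gives the lower bound.

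Consider the output $\mJ$. The map $\pi$ is surjective and satisfies~\eqref{eq:T1}. By~\eqref{eq:sym}, every basic role satisfies $R^\mJ(x,y)\leq R(\pi(x),\pi(y))$, with equality unless $x,y\in N$. The required value in~\eqref{eq:T2} is thus attained by any $y\in\pi^{-1}(Y)$ if $x\notin N$, by $z_Y$ if $Y$ is deficient, and by a named element otherwise. Condition~\eqref{eq:T3} is immediate. Hence $\mJ\approx_\Phi\mI$.

Since the signature is fixed, $|N|$ and the sizes of the sets $\pi^{-1}(Y)$ are bounded by a constant. So $\mJ$ has $O(m)$ nonzero role instances, and it is built from $\mI$ and the quotient in time $O(m+n)$.
\end{proof}

%=====================================================================
\section{Closure without Composition}\label{sec:star}

In our reductions, unused concept and role names are interpreted as $0$, and unused individual names as copies of a used one. They play no part in the arguments.

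The idea of the next reduction is that a reachability assertion forces an extra copy of each block along some path, while paths for different roles can share these copies.

\begin{theorem}\label{thm:NP}
Let $*\in\Phi$ and $\circ,O\notin\Phi$, and let the signature have at least three role names and four individual names. Then $\Min(\Phi)$ is NP-hard, already for crisp inputs.
\end{theorem}

\begin{proof}
Take a CNF formula with $\alpha\geq1$ variables and $\beta\geq1$ non-empty clauses. Let $V$ consist of $s$, $t$ and all triples $\tuple{i,e,j}$ with $1\leq i\leq\alpha$, $e\in\{0,1\}$ and $1\leq j\leq\beta$. We define three sets of edges on $V$.
\begin{itemize}
\item $E_1$ has all edges of the forms $s\to\tuple{1,e,1}$, $\tuple{i,e,j}\to\tuple{i,e,j+1}$, $\tuple{i,e,\beta}\to\tuple{i+1,e',1}$ and $\tuple{\alpha,e,\beta}\to t$.
\item $E_2=\bigcup_{j=0}^{\beta}W_j\times W_{j+1}$, where $W_0=\{s\}$, $W_{\beta+1}=\{t\}$, and otherwise $W_j$ consists of the $\tuple{i,e,j}$ such that setting variable $i$ to $e$ satisfies clause $j$.
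\item $E_3$ is any directed path from $s$ to $t$ that visits each vertex once.
\end{itemize}
No edge enters $s$ or leaves $t$. Let $\kappa$ be the minimum of $|P_1\cup P_2|$, where $P_k$ ranges over the vertex sets of $E_k$-paths from $s$ to $t$. The sets $P_1$ correspond to truth assignments and have $\alpha\beta+2$ elements. Such a set contains some $P_2$ iff the assignment satisfies the formula. So $\kappa\leq\alpha\beta+2$ iff the formula is satisfiable.

Let $h=2$ if $I\in\Phi$, and $h=1$ otherwise. The crisp interpretation $\mI$ has the domain $V\times\{0,\ldots,h\}$; we call the second coordinate the {\em layer}. For $k=1,2$, the role $r_k$ relates $\tuple{u,i}$ to $\tuple{v,j}$ iff $\tuple{u,v}\in E_k$ and $i\geq j$. The role $r_3$ relates them iff $\tuple{u,v}\in E_3$. The named elements are
\[a_0=\tuple{s,0},\quad a_1=\tuple{s,1},\quad b_1=\tuple{t,1},\quad b_2=\tuple{t,h}.\]
Having the same first coordinate is a $\Phi$-bisimulation. Elements with different first coordinates differ in the length of their longest outgoing $r_3$-path. So we may identify $\bbP$ with $V$. It suffices to prove that $\mu_\Phi(\mI)=h|V|+\kappa$. In the rest of this proof, a path means a path of value~$1$.

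{\em Lower bound.} Let $\mJ\approx_\Phi\mI$ have the typing $\pi$. Let $k\in\{1,2\}$ and let $v$ lie on an $E_k$-path from $s$ to $t$. By~\eqref{eq:T2}, $\mJ$ has an $r_k$-path from $a_0$ to some $x'\in\pi^{-1}(v)$. If $I\in\Phi$, it also has an $r_k$-path from some $x''\in\pi^{-1}(v)$ to $b_2$, and $x''\neq x'$ because $r_k^*(a_0,b_2)=0$. Every vertex lies on an $E_1$-path from $s$ to $t$, so $|\pi^{-1}(v)|\geq h$ for all $v$.

As $r_k^*(a_1,b_1)=1$, $\mJ$ has an $r_k$-path from $a_1$ to $b_1$. By~\eqref{eq:T2}, its image is an $E_k$-path $P_k$ from $s$ to $t$. Let $x$ lie on this path of $\mJ$, and take $x'$ and (if $I\in\Phi$) $x''$ as above for $v=\pi(x)$. Then $x\neq x'$ because $r_k^*(a_0,b_1)=0$. If $I\in\Phi$, then $x\neq x''$ because $r_k^*(a_1,b_2)=0$. So $|\pi^{-1}(v)|\geq h+1$ for $v\in P_1\cup P_2$, and $|\Delta^\mJ|\geq h|V|+\kappa$.

{\em Upper bound.} Choose $P_1,P_2$ attaining $\kappa$, and obtain $\mJ$ from $\mI$ by deleting all $\tuple{v,1}$ with $v\notin P_1\cup P_2$. The first projection is a typing, since successors can be found in layer $0$ and, if $I\in\Phi$, predecessors in layer $2$. By Lemma~\ref{lem:char}, it remains to replace each non-empty path of $\mI$ between named elements by a path of $\mJ$ with the same ends that uses no other basic roles.

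If all steps are forward, the path leads from $a_0$ or $a_1$ to $b_1$ or $b_2$. If it uses $r_3$, follow $E_3$ with all inner elements in layer $0$. Otherwise the layer never increases, so the path stays in layer $1$, and we take $P_k\times\{1\}$ for a role $r_k$ that it uses. Paths with only inverse steps are symmetric.

Otherwise $I\in\Phi$ and the direction changes at some inner position $i$. Keep the roles and the first coordinates, and choose new layers for the inner elements by the following {\em turning rule}.
\begin{itemize}
\item At positions $\leq i$, use layer $0$ after a forward step and layer $2$ after an inverse step.
\item At positions $\geq i$, use layer $2$ before a forward step and layer $0$ before an inverse step.
\end{itemize}
The two clauses agree at position $i$. Each step now uses a role instance that ends in layer $0$ or starts in layer $2$, so the result is a path of $\mJ$.
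\end{proof}

%=====================================================================
\section{Composition: Minimal or Almost Trivial?}\label{sec:comp}

\subsection{From Automata to Interpretations}

A {\em fuzzy automaton} $\mA$ over a non-empty alphabet $\Sigma$ has a finite set $Q$ of states, initial and final degrees $\iota,\tau:Q\to L$, and transition degrees $\delta:Q\times\Sigma\times Q\to L$. The value of a run is the $\otimes$-product of its initial, transition and final degrees. By $f_\mA(w)$ we denote the largest value of a run on $w$ (it is $0$ if $Q=\emptyset$). Automata are {\em equivalent} if they compute the same function. Let $\sz(\mA)$ be the least number of states of an automaton equivalent to $\mA$. We call $\mA$ {\em minimal} if $\sz(\mA)=|Q|$.

Regard the letters as role names. The interpretation $\mI_\mA$ consists of $Q$ and four further elements $a,b,s,t$, which are named. For all $\sigma\in\Sigma$, all $q,q'\in Q$ and all elements $x$, it has
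\[
\sigma(q,q')=\delta(q,\sigma,q'),\quad \sigma(a,q)=\iota(q),\quad \sigma(q,b)=\tau(q),\quad \sigma(s,x)=\sigma(x,t)=1.
\]
All other degrees are $0$. The elements $s$ and $t$ hide $\mA$ from concepts, tests, inverses and the universal role.

\begin{lemma}\label{lem:transfer}
If $\circ\in\Phi$ and $O\notin\Phi$, then $\mu_\Phi(\mI_\mA)=\sz(\mA)+4$.
\end{lemma}

\begin{proof}
For each $\sigma$, every element has a $\sigma$-successor and a $\sigma$-predecessor of degree $1$. So there is one block, its test is the identity, and every probe containing $U$ is constantly $1$. A word containing both a role name and an inverse role is also constantly $1$: apply the turning rule with $t$ in place of layer $0$ and $s$ in place of layer $2$. Words of inverse roles are converses of words over $\Sigma$. Finally, for $w\in\Sigma^+$ and named $x,y$,
\begin{equation}\label{eq:values}
w^{\mI_\mA}(x,y)=\begin{cases}
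1&\text{if $x=s$ or $y=t$},\\
f_\mA(v)&\text{if $x=a$, $y=b$ and $w=\sigma v\sigma'$ with $\sigma,\sigma'\in\Sigma$},\\
0&\text{otherwise,}
\end{cases}
\end{equation}
because $a$ and $s$ are entered only from $s$, while $b$ and $t$ lead only to $t$. Thus the values of all probes at named pairs depend only on $f_\mA$. If $\mB$ is equivalent to $\mA$, then the constant map is a typing of $\mI_\mB$, and $\mI_\mB\approx_\Phi\mI_\mA$ by Lemma~\ref{lem:char}. This proves ``$\leq$''.

Conversely, let $\mJ\approx_\Phi\mI_\mA$. It has four distinct named elements, and they satisfy~\eqref{eq:values}. For $w_1,w_2\in\Sigma^+$ and named $z$ we therefore have $w_1^\mJ(a,z)\otimes w_2^\mJ(z,b)=0$. So a forward path from $a$ to $b$ with a named inner element has value $0$. Fix $\sigma_0\in\Sigma$. Take the unnamed elements of $\mJ$ as states, with $\iota(q)=\sigma_0^\mJ(a,q)$, $\tau(q)=\sigma_0^\mJ(q,b)$ and the role degrees as transition degrees. This automaton maps $v$ to $(\sigma_0v\sigma_0)^\mJ(a,b)=f_\mA(v)$. Hence $|\Delta^\mJ|-4\geq\sz(\mA)$.
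\end{proof}

The following lemma is a weighted form of the fooling set method~\cite{Birget,GlS}.

\begin{lemma}\label{lem:fool}
Let $f=f_\mA$, and let $\tuple{x_1,y_1},\ldots,\tuple{x_k,y_k}$, with $k\geq2$, be pairs of words such that
\[f(x_iy_j)\otimes f(x_jy_i)<f(x_iy_i)\otimes f(x_jy_j)\quad\text{for all }i\neq j.\]
Then $\sz(\mA)\geq k$.
\end{lemma}

\begin{proof}
In any automaton computing $f$, choose a best run on each $x_iy_i$, and let $q_i$ be its state after $x_i$. Suppose $q_i=q_j$ with $i\neq j$. Exchanging the second parts of the two runs gives runs on $x_iy_j$ and $x_jy_i$. The product of their values is $f(x_iy_i)\otimes f(x_jy_j)$, contrary to the hypothesis.
\end{proof}

\subsection{Killing Words}

Let $\Gamma=\{\Inc_j,\Dec_j,\Zero_j\mid j=1,2\}$ and $\Sigma=\Gamma\cup\{\Put,\Next,\Rot,\Out\}$. The {\em projection} of $w\in\Sigma^*$ is obtained by erasing the letters outside $\Gamma$. Let $\#_j(w)$ be the number of letters $\Inc_j$ in $w$ minus the number of letters $\Dec_j$.

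An occurrence of $\Zero_j$ after a prefix $v$ has the {\em error} $\#_j(v)-1$. An occurrence of $\Dec_j$ after a prefix $v$ has the error $-\#_j(v)$. Let $\err(w)$ be the largest error in $w$, or $-\infty$ if there is none. We call $w$ {\em correct} if $\err(w)<0$. This means that two counters, started at $0$ and driven by $w$, never become negative and pass all zero tests. We call $w$ {\em balanced} if $\#_1(w)=\#_2(w)=0$.

Let $\mN$ be a non-empty finite crisp transition system over $\Gamma$, possibly nondeterministic. A word over $\Gamma$ is {\em killing} if it labels no path of $\mN$. The first assertion below is known~\cite{KRS}; we include its short proof.

\begin{lemma}\label{lem:kill}\mbox{}
\begin{enumerate}
\item It is PSPACE-hard to decide whether $\mN$ has a killing word.
\item From a two-counter machine $M$ one can compute $\mN$ with the following properties. If $M$ halts from empty counters, then $\mN$ has a correct and balanced killing word. Otherwise, $\mN$ has no correct killing word.
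\end{enumerate}
\end{lemma}

\begin{proof}
For the first assertion we reduce from NFA universality~\cite{MS72}. Take an NFA over $\{\Inc_1,\Inc_2\}$ with the initial state $q_0$. Let each of the other four letters lead from every final state to $q_0$, and from no other state. If the NFA rejects $v$, then $\Zero_1\,v\,\Zero_1$ is killing. If it is universal, then every word labels a path from $q_0$.

For the second assertion, view $M$ as a finite control graph with edges labeled by $\Gamma$, and assume that $M$ empties its counters before halting. Let $H$ be the regular set of words $\Zero_1\Zero_2\,v$, where $v$ labels a control path from the start to the halting state. Take a complete deterministic automaton for $\Gamma^*H\Gamma^*$ with all states reachable, and delete its accepting states to get $\mN$. The initial state remains. Every word of $H$ is killing, and every killing word has a factor in $H$.

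A halting computation gives a correct and balanced word of $H$. Conversely, suppose a correct word has a factor $\Zero_1\Zero_2\,v\in H$. Then both counters are $0$ when $v$ starts, so $v$ is a halting computation.
\end{proof}

\subsection{The Construction}

Let $\mN$ have the states $0,\ldots,d-1$. The NFA $\mA_\mN$ over $\Sigma$ has the states $\bot$, $\top$ and $\tuple{i,q}$, for $i\in\{0,1,2\}$ and $0\leq q<d$. The states $\tuple{i,q}$ form {\em copy $i$}, and copies are counted modulo $3$. All states except $\top$ are initial, and all states except $\bot$ are final. The states $\bot$ and $\top$ have loops on all letters. The other transitions are, for all $i$ and $q$:
\[
\begin{array}{rl}
\gamma\in\Gamma:&\tuple{i,q}\to\tuple{i,q'}\text{ whenever $\mN$ has a $\gamma$-transition from $q$ to $q'$};\\
\Put:&\tuple{i,q}\to\tuple{i,q}\ \text{ and }\ \bot\to\tuple{0,0};\\
\Next:&\tuple{i,q}\to\tuple{i+1,q};\\
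\Rot:&\tuple{0,q}\to\tuple{0,(q+1)\bmod d}\ \text{ and }\ \tuple{1,q}\to\top;\\
\Out:&\tuple{0,0}\to\top\ \text{ and }\ \tuple{1,q}\to\top.
\end{array}
\]
As long as all copies are active, any attempt to inspect one copy by $\Rot$ or $\Out$ makes the next copy accept. After a killing word, the states can be activated and inspected one by one.

\begin{lemma}\label{lem:reject}
If $\mA_\mN$ rejects $w$, then the projection of some prefix of $w$ is killing.
\end{lemma}

\begin{proof}
Let $v$ be the longest prefix of $w$ without $\Rot$ and $\Out$, and suppose that its projection labels a path of $\mN$. This path can be followed starting in each of the three copies, as $\Put$ keeps the state and $\Next$ permutes the copies. So $v$ reaches a state of copy $1$. If $v=w$, this state is final. Otherwise the next letter takes it to $\top$. In both cases $w$ is accepted.
\end{proof}

Given a killing word $u$, we assign a pair of words to each state $z$ of $\mA_\mN$:
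\[
\begin{array}{c|c|c}
z&x_z&y_z\\ \hline
\bot&u&\Put\\
\tuple{i,q}&u\ \Put\ \Rot^q\ \Next^i&\Next^{3-i}\ \Rot^{d-q}\ \Out\\
\top&u\ \Put\ \Out&u
\end{array}
\]

\begin{lemma}\label{lem:pairs}
$\mA_\mN$ accepts every $x_zy_z$. For $z\neq z'$, it rejects at least one of $x_zy_{z'}$ and $x_{z'}y_z$.
\end{lemma}

\begin{proof}
The only state reached by $u$ is $\bot$. Hence the set of states reached by $x_z$ is $\{\bot,z\}$. The word $y_\bot$ is accepted from $\bot$, and $y_\top$ is accepted exactly from $\top$.

Consider $y_{\tuple{i,q}}$ read from $\tuple{i',q'}$. Its first part leads to $\tuple{i'-i,q'}$, and at least one letter $\Rot$ follows. In copy $2$ the run dies, and in copy $1$ it moves to $\top$. In copy $0$ it reaches $\tuple{0,(q'-q)\bmod d}$ and survives $\Out$ iff $q'=q$. The word contains no $\Put$, so it is not accepted from $\bot$. Thus $y_{\tuple{i,q}}$ is accepted exactly from $\top$, from $\tuple{i,q}$ and from the states of copy $i+1$.

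It follows that every $x_zy_z$ is accepted, that $x_zy_\top$ is rejected for $z\neq\top$, and that $x_\bot y_{\tuple{i,q}}$ is rejected. For distinct states $\tuple{i,q}$ and $\tuple{i',q'}$, accepting both mixed words would require $i'\equiv i+1$ and $i\equiv i'+1\pmod 3$, which is impossible.
\end{proof}

Now suppose that $\theta\in L$ has strictly decreasing $\otimes$-powers $1=\theta^0>\theta>\theta^2>\cdots$. All of them are then nonzero. Under the product semantics one can take $\theta=1/2$.

We extend $\mA_\mN$ to a fuzzy automaton $\mA_\mN^\theta$ by adding states that measure errors. This device is adapted from the counter-machine proofs of Krob's theorem in~\cite{ABK} and, in Colcombet's simplified form, in~\cite{DK}. Each transition gets a {\em gain} $g\in\{-1,0,1\}$ and the degree $\theta^{1-g}$. Initial and final degrees remain crisp.
\begin{itemize}
\item The transitions of $\mA_\mN$ have gain $0$.
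\item There are four new states $c_j^+,c_j^-$ ($j=1,2$), which are initial and not final. The state $c_j^\pm$ has a loop on every letter, with gain $\pm1$ for $\Inc_j$, $\mp1$ for $\Dec_j$, and $0$ otherwise.
\item There are transitions $c_j^+\to\top$ on $\Zero_j$ with gain $-1$, and $c_j^-\to\top$ on $\Dec_j$ with gain $0$.
\end{itemize}
The total gain of an accepting run from a new state is the error of the letter on which the run enters $\top$. So, with the convention $\theta^\infty=0$, the automaton maps $w$ to $\theta^{|w|-g(w)}$, where
\begin{equation}\label{eq:gain}
g(w)=\begin{cases}\max\{0,\err(w)\}&\text{if $\mA_\mN$ accepts $w$},\\ \err(w)&\text{otherwise.}\end{cases}
\end{equation}
Let $\mB^\theta$ be the restriction of $\mA_\mN^\theta$ to the four new states and $\top$, with $\top$ made initial too. This five-state automaton does not depend on $\mN$. Its best gain on $w$ is $\max\{0,\err(w)\}$.

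\begin{theorem}\label{thm:aut}
Consider fuzzy automata over the ten-letter alphabet $\Sigma$.
\begin{enumerate}
\item Given a crisp automaton with more than one state that is promised to be either universal or minimal, it is PSPACE-hard to decide which is the case.
\item Let $\theta$ have strictly decreasing powers. From a two-counter machine $M$ one can compute an automaton with more than five states and with degrees in $\{0,\theta^2,\theta,1\}$ that is minimal if $M$ halts from empty counters, and equivalent to $\mB^\theta$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\mN$ has no killing word, then $\mA_\mN$ is universal by Lemma~\ref{lem:reject}. Otherwise it is minimal, even among fuzzy automata, by Lemmas~\ref{lem:pairs} and~\ref{lem:fool}. So the first assertion follows from Lemma~\ref{lem:kill}.

For the second assertion, take $\mA_\mN^\theta$ for the system $\mN$ obtained from $M$ by Lemma~\ref{lem:kill}. Suppose $M$ does not halt. By Lemma~\ref{lem:reject}, every word $w$ rejected by $\mA_\mN$ has an incorrect prefix, so $\err(w)\geq0$. By~\eqref{eq:gain}, $g(w)=\max\{0,\err(w)\}$ for all $w$. Thus $\mA_\mN^\theta$ is equivalent to $\mB^\theta$.

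Suppose $M$ halts, and let $u$ be a correct and balanced killing word. Use the pairs $\tuple{x_z,y_z}$ defined above for the old states, the pair $\tuple{\Inc_j,\ \Inc_j\Zero_j}$ for $c_j^+$, and the pair $\tuple{\Dec_j,\ \Dec_j}$ for $c_j^-$. The words on the two sides of the inequality of Lemma~\ref{lem:fool} have the same total length. So it suffices to show that, for all states $z\neq z'$,
\begin{equation}\label{eq:foolgain}
g(x_zy_{z'})+g(x_{z'}y_z)<g(x_zy_z)+g(x_{z'}y_{z'}).
\end{equation}

If both states are old, each of the four words has the projection $u$ or $uu$, and so is correct. By~\eqref{eq:gain}, $g$ is $0$ on those that are accepted and negative on the others. Lemma~\ref{lem:pairs} gives~\eqref{eq:foolgain}.

Suppose at least one of the states is new. As $\err(\Inc_j\Inc_j\Zero_j)=\err(\Dec_j\Dec_j)=1$, the right-hand side is at least $1$. We show that the two mixed words have no positive error, which makes the left-hand side at most $0$. On its own, none of the words $x_z$ and $y_z$ has a positive error. For old $z$, the word $x_z$ is balanced and all errors in $y_z$ are negative. Prefixing a balanced word changes no error. Prefixing $\Inc_j$ raises only the errors of $\Zero_j$, and prefixing $\Dec_j$ raises only the errors of $\Dec_j$, in both cases by $1$. Hence a positive error arises only when $\Inc_j$ is put before $\Inc_j\Zero_j$, or $\Dec_j$ before $\Dec_j$. These are not mixed words.
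\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:fool} is also valid over $\tuple{\mathbb{R}\cup\{-\infty\},\max,+}$. Taking the gains as weights, we obtain the second assertion for max-plus automata with transition weights in $\{-1,0,1\}$.
\end{remark}

\begin{theorem}\label{thm:gap}
Let $\circ\in\Phi$ and $O\notin\Phi$, and let the signature have at least ten role names and four individual names.
\begin{enumerate}
\item For crisp $\mI$ with $|\Delta^\mI|>5$, it is PSPACE-hard to distinguish $\mu_\Phi(\mI)\leq5$ from $\mu_\Phi(\mI)=|\Delta^\mI|$.
\item Let $\theta$ have strictly decreasing powers. For $\mI$ with $|\Delta^\mI|>9$ and degrees in $\{0,\theta^2,\theta,1\}$, no algorithm distinguishes $\mu_\Phi(\mI)\leq9$ from $\mu_\Phi(\mI)=|\Delta^\mI|$. Moreover, $\Min(\Phi)$ is $\Pi^0_1$-hard on such inputs.
\end{enumerate}
\end{theorem}

This follows from Lemma~\ref{lem:transfer}, Theorem~\ref{thm:aut} and the $\Pi^0_1$-completeness of non-halting for two-counter machines~\cite{Minsky}.

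\begin{corollary}
Under the assumptions of the second assertion, let an algorithm compute an upper bound on $\mu_\Phi(\mI)$ for every such $\mI$. Then there are arbitrarily large $\mI$ with $\mu_\Phi(\mI)\leq9$ for which the computed bound is at least $|\Delta^\mI|$.
\end{corollary}

Otherwise, comparing the bound with $|\Delta^\mI|$ would distinguish the two cases on all sufficiently large inputs, and a finite table would handle the rest.

%=====================================================================
\section{Matching Upper Bounds}\label{sec:upper}

In this section the semantics is G\"odel, {\L}ukasiewicz or product. Under the first two, degrees in the input are rationals written in binary. Under the product semantics, a nonzero degree $p$ is given by the number $-\log_2p$, which is required to be a rational written in binary. The competing interpretations $\mJ$ may use arbitrary real degrees.

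Let $O\notin\Phi$. We may assume $k<n$, as otherwise the answer is yes. A {\em frame} consists of a set $W$ of at most $k$ elements, an interpretation of the individual and concept names in $W$, and a surjection $\pi:W\to\bbP$, such that \eqref{eq:T1} holds and \eqref{eq:T3} holds for $\varepsilon$. Up to renaming there are finitely many frames, and each has polynomial size. For a given frame, \eqref{eq:T2} and \eqref{eq:T3} are equations in the $O(k^2)$ unknown role degrees. By Lemma~\ref{lem:char}, $\mu_\Phi(\mI)\leq k$ iff these equations are solvable for some frame.

The main difficulty is the {\L}ukasiewicz semantics with composition. There are infinitely many equations, and the paths that satisfy them have unbounded length.

\begin{lemma}\label{lem:small}
Suppose that the semantics is G\"odel or {\L}ukasiewicz, or that $\circ\notin\Phi$. If the equations of a frame are solvable, then they have a solution of size polynomial in the size of the input.
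\end{lemma}

\begin{proof}
Fix a solution $\xi$. Under the G\"odel semantics, round each degree down to the nearest value that occurs in $\mI$ or is $0$ or $1$. Rounding commutes with $\min$ and $\max$ and fixes all right-hand sides. So it yields a solution.

Consider the {\L}ukasiewicz semantics. Let $K$ be a common denominator of the input degrees, of polynomial bit length. Call $1-p$ the {\em cost} of a degree $p$, and let the cost of a path be the sum of the costs of its steps. An equation with the right-hand side $1-\gamma$ says that all paths of a certain family have cost at least $\gamma$ and, if $\gamma<1$, that one of them has cost exactly $\gamma$. For \eqref{eq:T2} and for role names, the paths are single steps. For a probe $S^*$, they are the paths from $a^\mJ$ to $b^\mJ$ in the multigraph on $W$ with one edge from $x$ to $y$ for each role in $S$.

If $\circ\in\Phi$, we regard the paths of~\eqref{eq:T3} as paths in a multigraph $G_a$, for each name $a$. Its vertices are the pairs $\tuple{v,x}$, where $x\in W$ and $v$ is a vector of the form $w^\mI(a^\mI,\cdot)$. The entries of such vectors are multiples of $1/K$, so there are at most $(K+1)^nk$ vertices. For each $\sigma\in\Sigma_\Phi$ and $y\in W$, there is a $\sigma$-edge from $\tuple{v,x}$ to $\tuple{v\circ\sigma^\mI,y}$, where $\circ$ is the max-$\otimes$ product. Its cost is that of $\sigma^\mJ(x,y)$, which is an unknown, $0$ or $1$. The $w$-paths from $a^\mJ$ to $b^\mJ$ correspond to the paths of $G_a$ labeled $w$ from the root $\tuple{\varepsilon^\mI(a^\mI,\cdot),a^\mJ}$ to $\tuple{v,b^\mJ}$, where $v=w^\mI(a^\mI,\cdot)$. Their bound $\gamma=1-v(b^\mI)$ depends only on the last vertex.

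In all cases, therefore, deleting cycles from a path $P$ with the bound $\gamma$ gives a simple path $P'$ with the same bound. Form the finite linear system that requires each unknown cost to lie in $[0,1]$ and each of these simple paths to cost at least its bound. It is satisfied by $\xi$. Turn every inequality that is tight at $\xi$ into an equation.

Every solution $\xi'$ of the resulting system solves \eqref{eq:T2} and~\eqref{eq:T3}. Indeed, under $\xi'$ each path $P$ costs at least as much as $P'$, and hence at least $\gamma$. Suppose $P$ costs exactly $\gamma$ under $\xi$. Then so does $P'$, and all deleted edges cost $0$ under $\xi$. These facts are equations of the system, so $P$ costs exactly $\gamma$ under $\xi'$ too.

The system defines a non-empty polyhedron in the nonnegative orthant, which thus has a vertex. After multiplication by $K$, all coefficients are integers of polynomial bit length, because simple paths have at most exponential length. A vertex is the unique solution of a square linear system of dimension $O(k^2)$. By Cramer's rule it has polynomial size.

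Under the product semantics with $\circ\notin\Phi$, keep the zero degrees of $\xi$ fixed and discard the paths that use them. This satisfies all equations with the right-hand side $0$. For the other equations, repeat the argument with the costs $-\log_2p\in[0,\infty)$. Their bounds are sums of input costs, hence rationals with a common denominator of polynomial bit length.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed signature with at least ten role names and four individual names, and with the above encoding of degrees, the complexity of $\Min(\Phi)$ is as stated in Table~\ref{tab:main}. The upper bounds hold for every fixed signature.
\end{theorem}

\begin{proof}
The first row is Theorem~\ref{thm:easy}, and the lower bounds are Theorems~\ref{thm:NP} and~\ref{thm:gap}. Let $O\notin\Phi$.

If $\circ\notin\Phi$, guess a frame and a solution of polynomial size. The number of probes is constant, and each is evaluated by a shortest path or bottleneck path computation. So the problem is in NP.

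Let $\circ\in\Phi$ under the G\"odel or {\L}ukasiewicz semantics. Enumerate all frames and all candidate solutions of the size given by Lemma~\ref{lem:small}, checking~\eqref{eq:T2} directly. A violation of~\eqref{eq:T3} can be found by guessing $w$ letter by letter while storing only $w^\mI(a^\mI,\cdot)$ and $w^\mJ(a^\mJ,\cdot)$. The entries of these vectors are multiples of $1/K'$, where $K'$ is a common denominator of all degrees of $\mI$ and $\mJ$. So this takes polynomial space, and the problem is in PSPACE by Savitch's theorem.

Let $\circ\in\Phi$ under the product semantics. For a given frame, each equation defines a closed subset of the compact cube of role degrees. Hence $\mu_\Phi(\mI)>k$ iff, for each frame, some finite set of equations is unsolvable. Such a set is a first-order condition over the reals with algebraic coefficients, so its solvability is decidable~\cite{Tarski}. The negative instances are therefore recursively enumerable.
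\end{proof}

\begin{corollary}
Over a ten-letter alphabet and with the above encoding, deciding whether $\sz(\mA)\leq k$ is PSPACE-complete under the G\"odel and {\L}ukasiewicz semantics, and $\Pi^0_1$-complete under the product semantics.
\end{corollary}

This follows from Lemma~\ref{lem:transfer} and Theorems~\ref{thm:aut} and~\ref{thm:main}.

\begin{remark}\label{rem:enc}
The logarithmic encoding is needed only for membership in NP under the product semantics. If degrees are given there as ordinary rationals, that case is NP-hard and decidable (it has finitely many equations), but we do not prove that it is in NP. All other entries of Table~\ref{tab:main} remain valid with the same proofs.
\end{remark}

%=====================================================================
\section{Conclusions}\label{sec:conc}

We have determined the complexity of minimizing a finite fuzzy interpretation in \fALCP\ while preserving all TBox axioms and all assertions, for sufficiently large fixed signatures and the three standard semantics. It depends only on nominals, composition, closure and the t-norm. Union, tests, inverse roles and the universal role have no effect on it. Without composition and closure, the optimum consists of the named individuals and at most one further individual for each bisimilarity class. With composition and without nominals, even telling an almost trivial interpretation from a minimal one is PSPACE-hard, and under the product semantics it is impossible.

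We have not tried to reduce the number of role names in the reductions. The classification for smaller signatures, in particular for a single role name, and the encoding question of Remark~\ref{rem:enc} are left open.

%=====================================================================
\end{document}
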